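# A CUBE LAW FOR THE INTRINSIC PRIVACY OF SGLD IN FEDERATED LEARNING WITH SMOOTH BOUNDED NON-CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated node that trains with stochastic gradient Langevin dynamics (SGLD) hides most of its iterates. Standard privacy accounting still charges every step in proportion to its size $\eta_k$. We show that a hidden step costs only $\eta_k^3$. The result concerns unadjusted minibatch SGLD without gradient clipping, on bounded non-convex losses with three bounded derivatives. The steps are non-increasing and, within each stage of the schedule, decay no faster than $1/k$. For a node with $n$ records, bounded penalty $\gamma$ and bounded dual variable $\lambda$, the last of $Q$ iterates is $(\varepsilon,\delta)$-differentially private with

$$\varepsilon=\frac Pn\Big(1+\frac{|\lambda|^2}{\gamma}+\sum_{k\le Q}\eta_k^3\Big)^{1/2},$$

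provided $\eta_1\le 1/P$ and $\varepsilon\le1$. The factor $P$ is polynomial in the dimension, the inverse temperature, the derivative bound, the number of stages and $\log(Q/\delta)$. No mixing assumption is made. One-dimensional examples with a weak penalty show that the dual term and the cube are both necessary, up to $P$. Among the schedules $\eta k^{-a}$, the critical exponent is therefore $a=1/3$. Moving the starting point of the local chain removes the dual term.

## 1 INTRODUCTION

In federated learning (FL), nodes such as hospitals keep their records and exchange only model updates with a server. Communication is expensive, so a node takes many gradient steps for each message. The noise intrinsic algorithm of Anonymous (n.d.) performs these steps with SGLD (Welling & Teh, 2011) on the augmented Lagrangian of FedPD (Zhang et al., 2020). The aim is that the noise needed for sampling should also protect the records. That paper leaves the privacy analysis open, and three features of the algorithm make it difficult.

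Firstly, the local runs are long. Step-by-step accounting (Wang et al., 2015; Abadi et al., 2016) leads to a privacy parameter of order $n^{-1}(\sum_k\eta_k)^{1/2}$. The stability bounds of Mou et al. (2018) and Li et al. (2020) have the same order. The algorithm uses the schedule $\eta_k\propto k^{-1/3}$ of Teh et al. (2016), for which this quantity grows like $Q^{1/3}$.

Secondly, the losses are non-convex, so a local chain may be far from equilibrium when it stops. Discretization and minibatch noise also break detailed balance.

Thirdly, non-i.i.d. data produce non-zero dual variables. These act as an external force on the local chain, and the response to that force depends on the records.

Several works exploit hidden iterates. For convex losses, hiding them amplifies privacy (Feldman et al., 2018; Chourasia et al., 2021; Altschuler & Talwar, 2022). For unrestricted non-convex losses there may be no amplification (Annamalai, 2024). Time-uniform non-convex bounds use a confining force or a bounded domain, and deteriorate as the confinement weakens (Li et al., 2020; Farghly & Rebeschini, 2021; Asoodeh & Diaz, 2023; Bertazzi et al., 2025). Closest in spirit, Harel et al. (2025) avoid mixing through the second law of thermodynamics. They obtain a generalization gap of order $\sqrt{\beta/n}$ for the continuous dynamics at inverse temperature $\beta$, but no privacy guarantee. A cost of $\eta^3$ per step is known for the relative entropy between SGLD and the diffusion (Mou et al., 2022; Li & Wang, 2022). That error does not decrease with $n$, so it does not yield privacy of order $1/n$.

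We bound the response of the discrete chain to one record by the entropy that the chain produces. Splitting a perturbation into a symmetric part and a state-dependent part, and bounding the first by entropy production, are ideas from the thermodynamics of stationary jump processes (Owen et al., 2020; Ptaszyński et al., 2024; Kwon et al., 2024). Here the chain is discrete, non-stationary and time-inhomogeneous. We must also control the state-dependent part, and do so for rare events. Our contributions are the following.

- Under the assumptions listed in the abstract, hidden SGLD steps cost $\eta_k^3$ and revealed steps cost $\eta_k$ (Theorem 5.1). This gives privacy and generalization for the federated protocol without a trusted server (Corollary 5.2).
- The cube cannot be improved, even for analytic losses in one dimension (Theorem 4.1). The cost $|\lambda|^2/\gamma$ of the dual variable is also real (Theorem 4.2), and a change of initialization removes it.

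## 2 PRELIMINARIES

### 2.1 AUGMENTED LAGRANGIAN FOR FEDERATED LEARNING

Each of $N$ nodes holds $n$ records. The empirical loss of node $i$ is $F_i(x)=\frac1n\sum_jF(x,\xi_{i,j})$ for $x\in\mathbb R^d$. Nothing is assumed about how the datasets of different nodes are related. Given a broadcast point $x_0$ and a dual variable $\lambda$, the local objective is

$$\mathcal L_i(y,x_0,\lambda)=F_i(y)+\langle\lambda,y-x_0\rangle+\frac\gamma2|y-x_0|^2 .$$

Up to a constant, this equals $F_i(y)+\frac\gamma2|y-x_\lambda|^2$, where $x_\lambda=x_0-\lambda/\gamma$.

**Assumption A1.** Each $F(\cdot,\xi)$ is $C^3$ and takes values in $[0,1]$. Its derivatives of orders one, two and three have operator norm at most $L$. Also $L\ge1$, $\beta\ge1$ and $0<\gamma\le L$.

### 2.2 STOCHASTIC GRADIENT LANGEVIN DYNAMICS

We drop the node index. SGLD on the local objective is the recursion

$$y_k=y_{k-1}-\eta_k\Big[\sum_{j=1}^nw_{k,j}\nabla F(y_{k-1},\xi_j)+\gamma(y_{k-1}-x_\lambda)\Big]+\sqrt{2\eta_k/\beta}\,Z_k, \tag{1}$$

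where the $Z_k$ are independent standard Gaussian vectors. The minibatch weight vectors $w_k$ are i.i.d., independent of the data and the $Z_k$, and not released. They satisfy $w_{k,j}\ge0$, $\sum_jw_{k,j}=1$ and $\mathbb Ew_{k,j}=1/n$. This covers every batch size, with or without replacement within a batch.

**Definition 2.1.** A positive non-increasing schedule is *$J$-regular* if it splits into at most $J$ consecutive stages such that, in each stage, $i$ times the $i$th step of that stage is non-decreasing in $i$.

The schedules $\eta k^{-a}$ with $0\le a\le1$ are $1$-regular. A constant burn-in followed by $k^{-1/3}$ decay is $2$-regular.

## 3 PROBLEM FORMULATION

### 3.1 SGLD AS A LOCAL ORACLE

**Algorithm 1: One federated round, with outer step $\alpha$**

1. Node $i$ computes $x_i=\text{Oracle}_i(x_0,\lambda_i)$.
2. It sets $\lambda_i\leftarrow\lambda_i+\alpha\gamma(x_i-x_0)$ and sends $x_i+\lambda_i/\gamma$.
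3. The server moves $x_0$ a fraction $\alpha$ of the way to the average message, and broadcasts it.

**Algorithm 2: Oracle$(x_0,\lambda)$, with $1\le m\le Q$**

1. Set $y_0=x_0$ (*broadcast start*) or $y_0=x_\lambda$ (*centered start*).
2. Run (1) for $Q$ steps.
3. Return a fixed function of $(y_m,\dots,y_Q)$, such as a moving average.

The case $m=Q$ returns the last iterate. The oracle of Anonymous (n.d.) uses the broadcast start, clips gradients, and starts its moving average right after burn-in. We do not clip, and we leave $m$ free.

### 3.2 DIFFERENTIAL PRIVACY

**Definition 3.1.** A mechanism is *$(\varepsilon,\delta)$-differentially private* (DP) if its output laws $\mu,\mu'$ on any two datasets differing in one record satisfy $\mu'(A)\le e^\varepsilon\mu(A)+\delta$ for every event $A$.

Write $\mathrm{Hel}^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This quantity is lower semicontinuous under weak convergence.

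**Lemma 3.2.** *Under $(\varepsilon,\delta)$-DP, neighboring output laws satisfy $\mathrm{Hel}^2\le\varepsilon^2+4\delta$. If two laws on $\mathbb R$ have variances at most $v$ and means differing by $t$, then $\mathrm{Hel}^2\ge t^2/(4v+t^2)$.*

*Proof.* Let $f,f'$ be the densities. On $\{f\ge f'\}$, put $g=\min(f,e^\varepsilon f')$. There

$$(\sqrt f-\sqrt{f'})^2\le2(f-g)+g\varepsilon^2/2,$$

and $f-g$ has integral at most $\delta$. The other region is symmetric. For the second claim, let $c$ be the midpoint of the means. Cauchy–Schwarz gives

$$t^2=\Big(\int(x-c)(f-f')\Big)^2\le2\,\mathrm{Hel}^2\int(x-c)^2(f+f')\le \mathrm{Hel}^2\,(4v+t^2).\qquad\square$$

## 4 A STUDY ON PRIVACY LOWER BOUNDS

In this section $d=\beta=1$, $y_0=x_0=0$ and $m=Q$. Records are bits, and

$$F(x,\xi)=\tfrac12+\xi v(x),\qquad v(x)=\tfrac18\big(\sin x+\tfrac12\sin2x\big).$$

Assumption A1 holds with $L=1$. A minibatch consists of $B$ uniform draws with replacement. Brackets $\langle\cdot\rangle$ denote the average over a period. Direct integration gives $\langle v'^3\rangle>0$.

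**Theorem 4.1.** *For each $B$ there is $c>0$ with the following property. Let $n\ge2$ and $\lambda=0$. Let the steps be non-increasing, with $\eta_1\le c$ and $\sum\eta_k^2\ge1/c$. For all sufficiently small $\gamma>0$, if $y_Q$ is $(\varepsilon,\delta)$-DP, then*

$$\varepsilon^2+\delta\ \ge\ c\min\Big\{1,\ \frac{(\sum\eta_k^2)^2}{n^2\sum\eta_k}\Big\}.$$

*Proof.* By lower semicontinuity, it suffices to bound the Hellinger distance at $\gamma=0$. Let $q$ be the fraction of ones in the dataset. Put $V=qv$ and $\mathcal G=\partial^2-V'\partial$. The stochastic gradient $g$ has mean $V'$ and variance $q(1-q)v'^2/B$.

*The mean.* Let $s(x)=\int_0^xe^V/\langle e^V\rangle$. Then $\mathcal Gs=0$, and $s(x)-x$ is periodic. Taylor expansion in $\eta$ gives

$$\mathbb E\,s(x-\eta g+\sqrt{2\eta}Z)=s(x)+\eta^2\Psi(x)+O(\eta^3),\qquad\Psi=\tfrac12\big(s''''-2V's'''+\mathbb E[g^2]s''\big).$$

Substituting the derivatives of $s$, we find

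$$2\langle e^V\rangle e^{-V}\Psi=V'''+V'V''+\mathrm{Var}(g)V'.$$

The first two terms average to zero. The mean of $\Psi$ under the periodic Gibbs law is therefore

$$\bar\Psi=\frac{q^2(1-q)\langle v'^3\rangle}{2B\langle e^V\rangle\langle e^{-V}\rangle}.$$

Let $\chi$ be a smooth periodic solution of $\mathcal G\chi=\Psi-\bar\Psi$. Then

$$\eta_k^2\,\mathbb E[\Psi(y_{k-1})-\bar\Psi]=\eta_k\,\mathbb E[\chi(y_k)-\chi(y_{k-1})]+O(\eta_k^3).$$

Summing by parts and using monotonicity of the steps gives

$$\mathbb Ey_Q=\bar\Psi\sum\eta_k^2+O\Big(1+\sum\eta_k^3\Big).$$

For $q=\lfloor n/2\rfloor/n$ and small $c$, this is at least $c'\sum\eta_k^2$. For $q=0$ the mean is zero. Hence two neighboring datasets have means at least $c'\sum\eta_k^2/n$ apart.

*The variance.* Put $T=\sum\eta_k$. Then $y_Q$ is a martingale of variance at most $3T$ minus $\sum\eta_kV'(y_{k-1})$. Consider consecutive steps whose total lies in $[2,3]$. Since $|g|\le1/4$, their relative entropy with respect to the driftless walk is at most $3/64$. Modulo $2\pi$, that walk ends within $\sum_{j\ge1}e^{-2j^2}$ of uniform in total variation. By Pinsker's inequality, our chain ends within $0.3$ of uniform from every start.

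Each such window thus contracts total variation on the circle by a factor $0.6$. The covariances of $V'(y_k)$ decay exponentially in the elapsed time, so $\mathrm{Var}(y_Q)=O(T)$ for every $q$. Lemma 3.2 completes the proof. $\square$

For $\eta_k=\eta k^{-a}$ with fixed $0\le a<1/3$, the ratio $(\sum\eta_k^2)^2/\sum\eta_k$ has the order of $\sum\eta_k^3$. The mechanism is the ratchet of Büttiker (1987) and Landauer (1988). Minibatch noise makes the temperature depend on position, which drives a current whose speed depends on the data.

**Theorem 4.2.** *There is a universal $c>0$ with the following property. Fix $W>0$, $n$ and $B$, and put $\lambda=\sqrt{W\gamma}$ and $\eta_k=1/(\gamma Q)$. For all sufficiently small $\gamma$, and then all sufficiently large $Q$, we have $\sum\eta_k^3\le1$, and $(\varepsilon,\delta)$-DP of $y_Q$ requires*

$$\varepsilon^2+\delta\ge c\min\{1,W/n^2\}.$$

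*Proof.* As $Q\to\infty$, the variable $\sqrt\gamma\,y_Q$ converges in law to $Y_1$, where $Y_0=0$ and

$$dY=-(\sqrt W+Y)\,dt-\gamma^{-1/2}qv'(Y/\sqrt\gamma)\,dt+\sqrt2\,d\mathsf B_t$$

for a Brownian motion $\mathsf B$. By periodic homogenization (see Pavliotis & Stuart, 2007), as $\gamma\to0$ this process converges in law to the solution of

$$dY=-K_q(\sqrt W+Y)\,dt+\sqrt{2K_q}\,d\mathsf B_t,\qquad K_q=\frac1{\langle e^{qv}\rangle\langle e^{-qv}\rangle}.$$

At time one, the limit has mean $-\sqrt W(1-e^{-K_q})$ and variance at most one. Since $K_1<K_0=1$, two neighboring datasets have limiting means at least $c'\sqrt W/n$ apart. Apply Lemma 3.2 and lower semicontinuity. $\square$

Here $W=|\lambda|^2/\gamma$. The dual force drags the chain from $x_0$ toward $x_\lambda$, and the distance covered reveals how rough the local loss is.

## 5 PRIVACY ANALYSIS

We now give an upper bound that matches both examples. Put

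$$p=\beta+L+d+J+\log(10Q/\delta). \tag{2}$$

### 5.1 PRIVACY OF THE LOCAL ORACLE

**Theorem 5.1.** *There is a universal constant $C$ with the following property. Assume A1, let $\delta\in(0,1)$, and let the schedule be $J$-regular with $\eta_1\le p^{-C}$. Let $y_0$ be a fixed point with $\gamma|y_0-x_\lambda|\le L$. Define*

$$\mathcal E=1+\gamma|y_0-x_\lambda|^2+\sum_{k\le m}\eta_k^3+\sum_{m<k\le Q}\eta_k,\qquad\varepsilon=\frac{p^C\sqrt{\mathcal E}}n .$$

*If $\varepsilon\le1$, then $(y_m,\dots,y_Q)$ is $(\varepsilon,\delta)$-DP.*

*Proof.* See the Appendix. $\square$

For the broadcast start, the second term of $\mathcal E$ is $|\lambda|^2/\gamma$, and the hypothesis is $|\lambda|\le L$. For the centered start, that term vanishes and $\lambda$ is unrestricted. Both starts use the same transition kernels.

### 5.2 PRIVACY AND GENERALIZATION OF THE PROTOCOL

**Corollary 5.2.** *Run $R$ rounds of Algorithm 1 with the centered start and data-independent initial values, under A1 and a $J$-regular schedule. Replace $Q$ by $RQ$ in (2). For a universal $C$, suppose that $\eta_1\le p^{-C}$ and $\varepsilon=p^C\sqrt{R\mathcal E}/n\le1$. Then the messages of node $i$ are jointly $(\varepsilon,\delta)$-DP in its records, whatever the server and the other nodes do.*

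*Suppose also that these records are i.i.d. copies of $\xi$, independent of the other datasets. Then every model $\hat x$ computed from the transcript satisfies*

$$\big|\mathbb E[F_i(\hat x)-\mathbb E_\xi F(\hat x,\xi)]\big|\le2\varepsilon+\delta.$$

*Proof.* Given the earlier oracle outputs and the broadcasts, the pair $(x_0,\lambda_i)$ is fixed. Apply Theorem 5.1 to each call with $\delta_0=\delta/(2R)$. By advanced composition (Dwork & Roth, 2014, Theorem 3.20), $R$ adaptive $(\varepsilon_0,\delta_0)$-DP calls are DP with parameters

$$\Big(\varepsilon_0\sqrt{2R\log(2/\delta)}+R\varepsilon_0(e^{\varepsilon_0}-1),\ \ R\delta_0+\delta/2\Big).$$

Since $\sqrt R\,\varepsilon_0\le1$, the first claim follows after enlarging $C$. For the second, exchange one record with an independent copy. The conditional law of $\hat x$ changes by at most $e^\varepsilon-1+\delta$ in total variation, and the loss lies in $[0,1]$. $\square$

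## 6 EXAMPLES AND LIMITATIONS

Take the centered start, the last iterate and $\eta_k=\eta k^{-a}$ with $\eta\le p^{-C}$. The table shows $n^2\varepsilon^2$ in the range $\varepsilon\le1$, up to powers of $p$ and constants depending on $a$.

| Exponent | Step-by-step accounting | Theorem 5.1 |
|---|---|---|
| $a=0$ | $\eta Q$ | $1+\eta^3Q$ |
| $0<a<1/3$ | $\eta Q^{1-a}$ | $1+\eta^3Q^{1-3a}$ |
| $1/3\le a<1$ | $\eta Q^{1-a}$ | $1$ |

For a fixed batch size and $\delta=n^{-2}$, Theorem 4.1 matches the growing terms in the last column. The $k^{-1/3}$ schedule, originally chosen for mean square error, is thus the slowest power decay whose worst-case privacy cost is polylogarithmic in $Q$. A burn-in of $Q_0$ steps adds $Q_0\eta^3$.

The exponent $C$ has not been optimized, and $p$ contains the dimension. The bound therefore improves on step-by-step accounting only for long runs with small steps. Both lower bounds use a weak penalty, and Theorem 4.1 uses minibatch noise. We make no claim about clipped gradients or about convergence of the outer loop.

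## REFERENCES

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

Anonymous. A stochastic gradient Langevin dynamics algorithm for noise intrinsic federated learning. Manuscript, n.d.

S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.

A. Bertazzi, T. Johnston, G. O. Roberts, and A. Durmus. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, 2025.

D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

M. Büttiker. Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, 68, 1987.

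R. Chourasia, J. Ye, and R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

A. M. Garsia. *Martingale Inequalities*. Benjamin, 1973.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

E. Kwon, H.-M. Chun, H. Park, and J. S. Lee. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.

R. Landauer. Motion out of noisy states. *J. Stat. Phys.*, 53, 1988.

J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

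L. Li and Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304, 2022.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*, 2018.

W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. *Bernoulli*, 28, 2022.

J. A. Owen, T. R. Gingrich, and J. M. Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Phys. Rev. X*, 10, 2020.

G. A. Pavliotis and A. M. Stuart. Parameter estimation for multiscale diffusions. *J. Stat. Phys.*, 127, 2007.

K. Ptaszyński, T. Aslyamov, and M. Esposito. Dissipation bounds precision of current response to kinetic perturbations. arXiv:2406.08361, 2024.

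G. O. Roberts and J. S. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *J. R. Stat. Soc. B*, 60, 1998.

Y. W. Teh, A. H. Thiery, and S. J. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 17, 2016.

Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu. FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data. arXiv:2005.11418, 2020.

## 7 APPENDIX

### 7.1 A NORMALIZED CHAIN

We study the chain

$$X_k=X_{k-1}-h_kb_\theta(X_{k-1},\omega_k)+\sqrt{2h_k}\,Z_k, \tag{3}$$

where $X_0$ is deterministic and the $\omega_k$ are i.i.d. The parameter $\theta\in[0,1]$ interpolates between neighboring datasets. Section 7.5 reduces (1) to this form.

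**Assumption A2.** We have $b_\theta=b_0+\theta u$, $V_\theta=V_0+\theta U\ge0$ and $\mathbb E_\omega b_\theta=\nabla V_\theta$. Moreover,

$$|b_\theta|,\ \|\nabla b_\theta\|,\ \|\nabla^3V_\theta\|\le1,\qquad|U|,\ \|\nabla^3U\|\le\Delta,\qquad\mathbb E_\omega\sup_x\max(|u|,\|\nabla u\|)\le\Delta .$$

There are at most $Q$ steps. They are non-increasing, with $h_1\le p^{-3}$, where $p\ge\max(4,d+J+\log Q)$.

We usually suppress $\theta$, and we put

$$\mathcal E(x)=1+V(x)+\sum_{k\le m}h_k^3 .$$

The letter $C$ denotes universal constants, and $A\preceq B$ means $A\le p^CB$. For a random variable, $Y=O_*(B)$ means that $\|Y\|_q\preceq B$ for $q$ up to any fixed multiple of $p$. Only finitely many multiples are used, and all bounds are uniform in $k$ and $\theta$. By Hölder's inequality, $O_*$ bounds can be multiplied. We use three standard facts.

- **(F1)** If $\mathbb Ee^Y\le1$, then $Y_+=O_*(1)$. A maximum of at most $Q$ variables that are $O_*(B)$ is $O_*(B)$, since $Q^{1/p}\le e$.
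- **(F2)** For a martingale, let $[M]=M_0^2+\sum(M_k-M_{k-1})^2$. For $1<q<\infty$, the $L^q$ norms of $[M]^{1/2}$ and of the terminal value agree within a factor $\max(q,q/(q-1))$ (Burkholder, 1988).
- **(F3)** For $Y_k\ge0$, a monotone sequence of $\sigma$-fields $\mathcal H_k$ and $q\ge1$, we have $\|\sum\mathbb E[Y_k|\mathcal H_k]\|_q\le q\|\sum Y_k\|_q$ (Garsia, 1973).

Let $K_h(x,y)$ be the transition density of a step of size $h$. Its defect of detailed balance is

$$D_h(x,y)=\log\frac{K_h(x,y)}{K_h(y,x)}+V(y)-V(x).$$

This function is antisymmetric. We abbreviate $K_{h_k}$ and $D_{h_k}$ to $K_k$ and $D_k$. For full gradients, the order $h^{3/2}$ of the defect is familiar from Roberts & Rosenthal (1998). We need it for minibatches and for two derivatives.

**Lemma 7.1.** *With $r=\sqrt h+|y-x|$,*

$$|D_h|\le C\min(r,r^3),\qquad|h\partial_hD_h|\le Cr^3,\qquad|\partial_\theta D_h|\le C\Delta r^3e^{2r},$$

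$$|h\partial_h\log K_h|\le C(d+r^2/h),\qquad|\partial_\theta\log K_h|\le C\Delta re^r .$$

*Proof.* Fix $z=y-x$. For a point $x'$ and $|t|\le1$, put $b=b_\theta(x',\omega)$ and

$$a_t=-\tfrac t2\,b\cdot z-\tfrac{t^2h}4|b|^2,\qquad\Lambda(x',t)=\log\mathbb E_\omega e^{a_t}.$$

Then

$$K_h(x,y)=(4\pi h)^{-d/2}e^{-|z|^2/4h+\Lambda(x,1)},\qquad|\Lambda|\le|z|/2+h/4. \tag{4}$$

The density $K_h(y,x)$ has the same form with $\Lambda(y,-1)$. This gives $|D_h|\le2r$.

Derivatives of $\Lambda$ are sums of joint cumulants of derivatives of $a_t$, under the law of $\omega$ tilted by $e^{a_t}$. The tilted law has density at most $e^r$. Since $\partial_ta_t=O(r)$ and $\partial_t^2a_t=O(r^2)$, we get $\partial_t^3\Lambda=O(r^3)$. Each cumulant in $\partial_\theta\partial_t^3\Lambda$ has exactly one argument containing $u$, and that argument is linear in $u$. Hence $\partial_\theta\partial_t^3\Lambda=O(\Delta r^3(1+r)e^r)$.

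Taylor expansion at $t=0$ yields

$$D_h=\Big[V(y)-V(x)-\tfrac12(\nabla V(x)+\nabla V(y))\cdot z\Big]+\tfrac12\big(\Gamma(x)-\Gamma(y)\big)+\text{remainder},$$

where $\Gamma=\frac14\mathrm{Var}(b\cdot z)-\frac h2\mathbb E|b|^2$. The remainder and its $\theta$-derivative were just bounded. The bracket is a trapezoid error, so it is $O(|z|^3)$ and its $\theta$-derivative is $O(\Delta|z|^3)$. As functions of $x'$, $\Gamma$ and $\partial_\theta\Gamma$ have Lipschitz constants $O(r^2)$ and $O(\Delta r^2)$. This proves the bounds on $D_h$ and $\partial_\theta D_h$.

Finally, $h\partial_h\Lambda(x',\pm1)$ is $-h/4$ times a tilted mean of $|b|^2$. It therefore equals $-\frac h4\mathbb E|b(x',\omega)|^2+O(hr)$, which gives $h\partial_hD_h=O(hr)$. The last two bounds follow by differentiating (4). $\square$

Along a step we have $r\le2\sqrt h(1+|Z|)$. Hence, uniformly in the starting point,

$$\begin{gathered}D_h,\ h\partial_hD_h=O_*(h^{3/2}),\qquad\partial_\theta D_h=O_*(\Delta h^{3/2}),\\ h\partial_h\log K_h=O_*(1),\qquad\partial_\theta\log K_h=O_*(\Delta\sqrt h).\end{gathered} \tag{5}$$

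Since $h\le p^{-3}$, we also have $\exp(C\sum r)=O_*(1)$ for a sum over at most $d+1$ steps. The Gaussian bounds above justify the differentiations under integrals that follow.

**Lemma 7.2.** *Let $P$ be a product of $d+1$ kernels whose steps are within a factor $2$ of each other. Let $P'$ be the same product with one factor removed. Then $P'(x,y)\le Ce^{|x-y|}P(x,y)$.*

*Proof.* Let $t$ be the sum of the steps of $P$, and let $g_t$ be the $\mathcal N(0,2tI)$ density. By (4), the ratio $P(x,y)/g_t(y-x)$ is the mean of $\exp(\sum_i\Lambda_i)$ along a Gaussian bridge. The increments of the bridge are $(h_i/t)(y-x)+e_i$, where $e_i$ is centered Gaussian with covariance at most $2h_iI$. Thus $|\sum\Lambda_i|\le|y-x|/2+Y$, where $Y=\sum(|e_i|+h_i)$.

Hölder's inequality gives $\mathbb Ee^Y\le C$, and so $\mathbb Ee^{-Y}\ge1/C$. Therefore

$$C^{-1}e^{-|y-x|/2}\le P(x,y)/g_t(y-x)\le Ce^{|y-x|/2}.$$

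The same holds for $P'$ and its total time $t'$. Finally, $g_{t'}/g_t\le(t/t')^{d/2}\le(1+2/d)^{d/2}\le e$. $\square$

### 7.2 ENTROPY PRODUCTION

Let $\rho_k$ be the density of $X_k$ for $k\ge1$. Put $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and $\mathcal B_k=\sigma(X_k,\dots,X_m)$. For $2\le k\le m$, define

$$\Theta_k=\frac{\rho_k(X_k)K_k(X_k,X_{k-1})}{\rho_{k-1}(X_{k-1})K_k(X_{k-1},X_k)},\qquad H_k=1-\mathbb E[\sqrt{\Theta_k}\mid\mathcal B_k].$$

Thus $\Theta_k$ is the density of $K_k(X_k,\cdot)$ with respect to the law of $X_{k-1}$ given $\mathcal B_k$. The squared Hellinger distance between these two laws is $2H_k$.

**Lemma 7.3.** $\ \sum_kH_k+V(X_m)=O_*(\mathcal E(X_0))$.

*Proof.* The case $m\le1$ is immediate. Otherwise, put $\sigma=-\sum_{k\ge2}\log\Theta_k$ and $\mathsf D=\sum_{k\ge2}D_k(X_{k-1},X_k)$. Since $\mathbb E[\sqrt{\Theta_k}e^{H_k}|\mathcal B_k]\le1$, the product of these factors has mean at most one. By (F1),

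$$\sum H_k\le\sigma/2+O_*(1). \tag{6}$$

Telescoping gives

$$\sigma=\mathsf D+V(X_1)-V(X_m)+\log\frac{\rho_1(X_1)}{\rho_m(X_m)}.$$

We have $\rho_1\le(4\pi h_1)^{-d/2}$. Let $g$ be the $\mathcal N(X_0,2h_1m^2I)$ density, so that $\mathbb E[g(X_m)/\rho_m(X_m)]=1$. By (F1), the last logarithm is at most

$$d\log m+\frac{|X_m-X_0|^2}{4h_1m^2}+O_*(1)=O_*(1).$$

Hence

$$\sigma\le\mathsf D-V(X_m)+O_*(\mathcal E(X_0)). \tag{7}$$

To bound $\mathsf D$, we use a discrete form of the forward–backward decomposition of Lyons & Zheng (1988). Let $\bar D_k(x)=\int K_k(x,y)D_k(x,y)\,dy$, and put

$$\zeta_k^+=D_k(X_{k-1},X_k)-\bar D_k(X_{k-1}),\qquad\zeta_k^-=D_k(X_{k-1},X_k)+\bar D_k(X_k).$$

The $\zeta_k^+$ are martingale differences. By (5) and (F2), their sum is $O_*((\sum h_k^3)^{1/2})$.

By antisymmetry, $\zeta_k^-$ has mean zero when $X_{k-1}$ is drawn from $K_k(X_k,\cdot)$. The inequality $e^{2t}\le1+2t+2t^2e^{2|t|}$ and Lemma 7.1 then give

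$$\mathbb E[\Theta_ke^{2\zeta_k^-}\mid\mathcal B_k]\le\exp(p^Ch_k^3).$$

By (F1), $2\sum\zeta_k^-\le\sigma+O_*(\mathcal E(X_0))$.

Next,

$$\sum(\zeta_k^++\zeta_k^-)-2\mathsf D=\bar D_m(X_m)-\bar D_2(X_1)+\sum_{k=2}^{m-1}(\bar D_k-\bar D_{k+1})(X_k).$$

By (5), $|\bar D_h|\preceq h^{3/2}$ and $|\partial_h\bar D_h|\preceq\sqrt h$ everywhere. The steps are monotone, so the right side is $O_*(1)$. Altogether, $4\mathsf D\le\sigma+O_*(\mathcal E(X_0))$. Substituting into (7) gives

$$\tfrac34\sigma+V(X_m)\le O_*(\mathcal E(X_0)).$$

Together with (6), this proves the claim. $\square$

Call an index $k$ *interior* if $d+2\le k\le m-d$ and $h_{k-d}\le2h_{k+d}$. Let $\mu_k(x,y)=\rho_{k-1}(x)K_k(x,y)$, and define

$$A_k(x,y)=\Big(1-\frac{\mu_k(y,x)}{\mu_k(x,y)}\Big)_+ .$$

This is the fraction of the flow from $x$ to $y$ that is not balanced by flow from $y$ to $x$.

**Lemma 7.4.** $\ \sum_{k\text{ interior}}A_k(X_{k-1},X_k)^2=O_*(\mathcal E(X_0))$.

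*Proof.* Along the chain, the ratio in $A_k$ equals $\Theta_k\rho_{k-1}(X_k)/\rho_k(X_k)$. Hence

$$A_k\le2(1-\sqrt{\Theta_k})_++\big|1-\rho_{k-1}(X_k)/\rho_k(X_k)\big|.$$

The variable $Y_k=(1-\sqrt{\Theta_k})_+^2$ lies in $[0,1]$ and satisfies $\mathbb E[Y_k|\mathcal B_k]\le2H_k$. Thus $\mathbb E[e^{Y_k-4H_k}|\mathcal B_k]\le1$. By (F1) and Lemma 7.3, $\sum Y_k=O_*(\mathcal E(X_0))$.

For the density ratio, put $j=k-d-1$, $P=K_{j+1}\cdots K_k$ and $P'=K_{j+1}\cdots K_{k-1}$. Let $\kappa=(P'/P)(X_j,X_k)$. Then

$$\rho_{k-1}(y)/\rho_k(y)=\mathbb E[\kappa\mid X_k=y],$$

and $\kappa\le Ce^{|X_k-X_j|}$ by Lemma 7.2.

Let $\mathbb E_y^{\leftarrow}$ refer to the chain that starts at $X_k=y$ and generates $X_{k-1},\dots,X_j$ with the kernels $K_k,\dots,K_{j+1}$. The definition of $D_i$ gives

$$\mathbb E_y^{\leftarrow}\Big[\kappa\exp\sum_{i=j+1}^kD_i(X_{i-1},X_i)\Big]=\int e^{V(y)-V(x)}P'(x,y)\,dx .$$

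For the same reason, the integral is the mean of $\exp\sum_{i=j+1}^{k-1}D_i$ along the analogous chain started at $X_{k-1}=y$. By Lemma 7.1, each of these exponentials is $1+O_*(h_k^{3/2})$ under its own chain. Therefore $|\mathbb E_y^{\leftarrow}\kappa-1|\preceq h_k^{3/2}$.

Now replace the true backward kernels by the $K_i$ one at a time, starting with $i=j+1$. By the triangle inequality, the Hellinger distance between the two backward path laws is at most $\sum_{i=j+1}^k(2\mathbb E[H_i|\mathcal B_k])^{1/2}$. Cauchy–Schwarz gives

$$\big|\mathbb E[\kappa|X_k]-\mathbb E_{X_k}^{\leftarrow}\kappa\big|^2\le4(d+1)\big(\mathbb E[\kappa^2|X_k]+\mathbb E_{X_k}^{\leftarrow}\kappa^2\big)\,\mathbb E\Big[\sum_{i=j+1}^kH_i\,\Big|\,\mathcal B_k\Big].$$

The maximum over $k$ of the factor containing $\kappa^2$ is $O_*(1)$. Sum over $k$, and apply (F3) and Lemma 7.3. $\square$

### 7.3 RESPONSE TO ALMOST SYMMETRIC PERTURBATIONS

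Fix a measurable function $0\le\varphi\le1$. Put

$$\varphi_k=K_{k+1}\cdots K_m\varphi,\qquad\psi_k=\varphi_{k-1}-\varphi_k,\qquad\nabla_k\varphi=\varphi_k(X_k)-\varphi_k(X_{k-1}).$$

Suppose the kernels depend on a parameter $t$. Each score $S_k=\partial_t\log K_k(X_{k-1},X_k)$ has mean zero given $\mathcal F_{k-1}$. Hence

$$\partial_t\mathbb E\varphi(X_m)=\sum_k\mathbb E[S_k\varphi(X_m)],\qquad\mathbb E[S_k\varphi(X_m)]=\mathbb E[S_k\nabla_k\varphi]. \tag{8}$$

For a function $G_k(x,y)$, we write $G_k$ for its value at $(X_{k-1},X_k)$ and $G_k^\top$ for its value at $(X_k,X_{k-1})$.

**Lemma 7.5.** *Let $I$ be a set of interior indices. Suppose that $G_k=O_*(w)$ and $G_k-G_k^\top=O_*(wh_k^{3/2})$ for $k\in I$. Then*

$$\Big|\sum_{k\in I}\mathbb E[G_k\nabla_k\varphi]\Big|\preceq w\sqrt{\mathcal E(X_0)}\ \big(\mathbb E\varphi(X_m)\big)^{1-1/p}.$$

*Proof.* The density $(1-A_k)\mu_k=\min\{\mu_k(x,y),\mu_k(y,x)\}$ is symmetric, while $\nabla_k\varphi$ is antisymmetric. Hence

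$$\mathbb E[G_k\nabla_k\varphi]=\mathbb E\Big[\Big(A_kG_k+\tfrac12(1-A_k)(G_k-G_k^\top)\Big)\nabla_k\varphi\Big].$$

Put $Y_k=A_k|G_k|+|G_k-G_k^\top|$. Lemma 7.4 and (F1) give

$$\Big(\sum Y_k^2\Big)^{1/2}=O_*\big(w\sqrt{\mathcal E(X_0)}\big).$$

By Jensen's inequality and (F3), the same bound holds for $\bar Y_k=\mathbb E[Y_k|\mathcal F_{k-1}]$.

The process $M_k=\varphi_k(X_k)$ is a martingale, and $\nabla_k\varphi=M_k-M_{k-1}+\psi_k(X_{k-1})$. With $P=K_k\cdots K_{k+d}$ and $P'=K_{k+1}\cdots K_{k+d}$, we have

$$\psi_k(x)=\int(P-P')(x,y)\,\big(\varphi_{k+d}(y)-\varphi_{k-1}(x)\big)\,dy.$$

Put $\Xi=C\max_{k\in I}e^{|X_{k+d}-X_{k-1}|}$, which is $O_*(1)$. Lemma 7.2 gives

$$|\psi_k(X_{k-1})|\le\mathbb E\big[\Xi\,|M_{k+d}-M_{k-1}|\ \big|\ \mathcal F_{k-1}\big].$$

Since $\sum_k(M_{k+d}-M_{k-1})^2\le(d+1)^2[M]$, we obtain

$$\sum_{k\in I}\mathbb E\big[Y_k|\nabla_k\varphi|\big]\le\mathbb E\Big[\Big(\big(\textstyle\sum Y_k^2\big)^{1/2}+(d+1)\,\Xi\,\big(\sum\bar Y_k^2\big)^{1/2}\Big)[M]^{1/2}\Big].$$

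Apply Hölder's inequality with exponents $p$ and $p/(p-1)$. By (F2),

$$\|[M]^{1/2}\|_{p/(p-1)}\le p\,\|\varphi(X_m)\|_{p/(p-1)}\le p\,\big(\mathbb E\varphi(X_m)\big)^{1-1/p}.\qquad\square$$

### 7.4 RESPONSE TO ONE RECORD

From now on, $h_1,\dots,h_m$ is $J$-regular. If $k$ is the $i$th index of a stage of length $m'$, put

$$\ell_k=\lfloor\min(i,m'-i)/4\rfloor.$$

Call $k$ *deep* if $\ell_k\ge d+1$. Deep indices are interior. At most $CdJ$ indices are not deep, and $\sum_{k\text{ deep}}1/\ell_k\preceq1$.

The next lemma says that deleting a deep step has little effect.

**Lemma 7.6.** *For every deep $k$ and every $x$,*

$$|\psi_k(x)|\preceq\frac{\sqrt{\mathcal E(x)}}{\ell_k}\,\varphi_{k-1}(x)^{1-2/p}.$$

*Proof.* Write $\ell=\ell_k$ and $\tau=\sqrt{\mathcal E(x)}/\ell$. Start a chain at $x$ with steps $h_k,\dots,h_m$. Let $f=\varphi_{k-1}(x)$ be the mean of $\varphi$ at its end, and let $f_j$ be that mean when step $j$ is deleted. Then

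$$\psi_k(x)=f-f_k,\qquad f-f_j=\mathbb E[\nabla_j\varphi].$$

The kernels are positive, so these means are all positive unless they all vanish. We may assume the former. By regularity, $h_k,\dots,h_{k+3\ell}$ are within a factor $2$ of each other, and their consecutive ratios are at most $1+1/\ell$.

We first delete a step chosen uniformly from $I=\{k+\ell+1,\dots,k+2\ell\}$. These steps are interior for the restarted chain. Let $\bar f$ be the average of $f_j$ over $I$. Lemma 7.5 with $G_j=1/\ell$ gives $|f-\bar f|\preceq\tau f^{1-1/p}$. Since $|t^{1/p}-1|\le|t-1|$ for $t\ge0$,

$$|f^{1/p}-\bar f^{1/p}|\preceq\tau. \tag{9}$$

We next compare $f_j$ with $f_k$ for $j\in I$. Their schedules begin with $(h_k,\dots,h_{j-1})$ and $(h_{k+1},\dots,h_j)$ respectively, and agree afterwards. Interpolate linearly between them, and let $f(t)$ be the corresponding mean of $\varphi$. Every intermediate schedule is non-increasing, and its sum of cubes is at most the original one.

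Each score is $h\partial_h\log K_h$ times a number of absolute value at most $1/\ell$. Exchanging the two arguments of $h\partial_h\log K_h$ changes it by exactly $-h\partial_hD_h$. By (5), the scores satisfy the bounds in Lemma 7.5 with $w=1/\ell$. All changed steps except the first $d+1$ are interior, and those first steps are bounded directly in (8) by Hölder's inequality. Hence $|f'(t)|\preceq\tau f(t)^{1-1/p}$.

Integrating gives $|f_j^{1/p}-f_k^{1/p}|\preceq\tau$ for every $j\in I$. The same then holds with $\bar f$ in place of $f_j$. By (9) and the mean value theorem,

$$|f-f_k|\preceq\tau\max(f,f_k)^{1-1/p}.$$

Finally, Lemma 7.2 and Hölder's inequality give

$$f_k\le C\,\mathbb E\big[e^{|X_{k+d}-x|}\varphi(X_m)\big]\preceq f^{1-1/p}.$$

The claim follows because $f\le1$ and $(1-1/p)^2\ge1-2/p$. $\square$

**Theorem 7.7.** *Assume A2 and a $J$-regular schedule. For every measurable $\Phi=\Phi(X_m,\dots,X_Q)$ with values in $[0,1]$,*

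$$|\partial_\theta\mathbb E\Phi|\preceq\Delta\Big(\mathcal E(X_0)+\sum_{k>m}h_k\Big)^{1/2}(\mathbb E\Phi)^{1-2/p}.$$

*Proof.* Let $S_k=\partial_\theta\log K_k$, so that $\partial_\theta\mathbb E\Phi=\sum_k\mathbb E[S_k\Phi]$. By (5) and (F2),

$$\sum_{k>m}S_k=O_*\Big(\Delta\big(\textstyle\sum_{k>m}h_k\big)^{1/2}\Big).$$

The sum over the indices $k\le m$ that are not deep is $O_*(\Delta)$. Hölder's inequality handles both groups.

For the deep indices, take $\varphi(x)=\mathbb E[\Phi\mid X_m=x]$ at the current value of $\theta$, and use (8). Split the score as

$$S_k(x,y)=G_k(x,y)+U(x).$$

Differentiating the definition of $D_k$ gives the identity

$$G_k(x,y)-G_k(y,x)=\partial_\theta D_k(x,y).$$

By (5), Lemma 7.5 applies to the $G_k$ with $w=\Delta$ and bounds their total contribution.

The remaining terms are $\mathbb E[U(X_{k-1})\nabla_k\varphi]=\mathbb E[(U\psi_k)(X_{k-1})]$. Lemma 7.6 and Hölder's inequality give

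$$\big|\mathbb E[(U\psi_k)(X_{k-1})]\big|\preceq\frac\Delta{\ell_k}\,\big\|\sqrt{\mathcal E(X_{k-1})}\big\|_{p/2}\,(\mathbb E\Phi)^{1-2/p}.$$

Lemma 7.3, applied to the first $k-1$ steps, shows that the norm is $\preceq\sqrt{\mathcal E(X_0)}$. Summing $1/\ell_k$ over the deep indices completes the proof. $\square$

### 7.5 PROOF OF THEOREM 5.1

*Truncating the penalty.* For $C\ge1$ we have $\gamma\eta_1\le1$. Write $y_k-x_\lambda=a_k+g_k$, where $g_0=0$ and

$$g_k=(1-\gamma\eta_k)g_{k-1}+\sqrt{2\eta_k/\beta}\,Z_k .$$

By induction, $|a_k|\le L/\gamma$, and $g_k$ is centered Gaussian with covariance at most $2I/(\beta\gamma)$. Put $\delta_0=\delta/10$. Gaussian concentration and a union bound show that, with probability at least $1-\delta_0$,

$$\gamma|y_k-x_\lambda|\le L+\sqrt{6Lp}\le p^3\qquad\text{for all }k\le Q.$$

Fix a smooth function $\chi\ge0$ on $[0,\infty)$ that equals $t^2/2$ for $t\le1$ and is constant for $t\ge2$. With $\varrho=p^3/\gamma$, replace the penalty $\frac\gamma2|y-x_\lambda|^2$ by

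$$\Pi(y)=\gamma\varrho^2\chi(|y-x_\lambda|/\varrho).$$

The two chains agree on the event above. Their laws therefore differ by at most $\delta_0$ in total variation, for every dataset. The first three derivatives of $\Pi$ are bounded by $Cp^3$.

*Rescaling.* Let two datasets differ in record $j$. Interpolate linearly between the two losses of that record, and let $F_\theta$ be the resulting empirical loss. For a large universal $C_1$, put

$$s=p^{C_1},\qquad X_k=sy_k,\qquad h_k=s^2\eta_k/\beta,\qquad V_\theta(x)=\beta(F_\theta+\Pi)(x/s).$$

The truncated chain now has the form (3). We have $|U|,\|\nabla^3U\|\le\beta/n$. We also have $|u|,\|\nabla u\|\le w_{k,j}$, and this weight has mean $1/n$. Thus A2 holds with $\Delta=\beta/n$ once $\eta_1\le p^{-2C_1-3}$. Moreover, $h_k\preceq\eta_k$ and $V_\theta(X_0)\preceq1+\gamma|y_0-x_\lambda|^2$.

*Integrating in $\theta$.* Let $f(\theta)$ be the probability of a given output event under the truncated chain. Theorem 7.7 and the inequality $\delta_0^{-2/p}\le e^2$ give

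$$|f'(\theta)|\preceq\frac{\sqrt{\mathcal E}}n\,f(\theta)^{1-2/p}\le\frac{e^2\sqrt{\mathcal E}}n\,\big(f(\theta)+\delta_0\big).$$

For $C$ large enough, Grönwall's inequality yields $f(1)+\delta_0\le e^\varepsilon(f(0)+\delta_0)$. Returning to the original chains, we obtain

$$\mu'(A)\le e^\varepsilon\mu(A)+2e^\varepsilon\delta_0\le e^\varepsilon\mu(A)+\delta,$$

since $\varepsilon\le1$. $\square$
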